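\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\f}[1]{\mathsf{#1}}
\newcommand{\GS}{\mathsf{GS}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\PD}{\mathsf{PD}}
\newcommand{\KAT}{\mathsf{KAT}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Deciding KAT Modulo Elementary Assumptions:\\ A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almeida, Broda and Moreira used partial derivatives to decide Kleene
algebra with tests (KAT) modulo assumptions $bp\overline{c}=0$ and
$b\le c$, where $b,c$ are tests and $p$ is a primitive action. We treat
all \emph{elementary} assumptions, $bpc\le g$ and $b\le g$, where $g$ is
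any KAT expression. For a fixed finite set of them, over a fixed set of
tests, a distributive law determines what can be done. If the law holds,
partial derivatives decide equivalence over $*$-continuous models in
polynomial space. If it fails, this equivalence is undecidable once
expressions may use four further actions. For star-free right-hand sides
the same dichotomy holds for provability, and KAT is complete exactly in
the first case. When the right-hand sides are sums of terms $b$ and
$bpc$, the law is decidable, and one polynomial-space algorithm serves
all sets that satisfy it. This algorithm handles Cohen's assumptions
$1=p_1+\cdots+p_n$ together with tests and arbitrary Hoare assumptions.
The single assumption $1\le p+q$ is on the undecidable side.
\end{abstract}

\section{Introduction}
Verification in Kleene algebra with tests (KAT) usually depends on
assumptions about the primitive actions of a program. Almeida, Broda and
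Moreira~\cite{ABM} considered finite sets $\Gamma$ of assumptions
$bp\overline{c}=0$ and $b\le c$. They defined a set $\GS^\Gamma(e)$ of
guarded strings for each expression $e$, proved that
$\KAT,\Gamma\vdash e=f$ if and only if $\GS^\Gamma(e)=\GS^\Gamma(f)$, and
decided this condition with partial derivatives modulo $\Gamma$. Such
assumptions can only forbid executions. They cannot say that an action
refines a program, or that one of several checks always succeeds.

Several other classes have been studied. Arbitrary assumptions $r=0$ can
be eliminated~\cite{Cohen,KS,Kozen00}, also in the presence of other
assumptions~\cite{Hardin}, and so can assumptions $cp=c$~\cite{HK}. Kozen
and Mamouras~\cite{KM}, Pous, Rot and Wagemaker~\cite{PRW}, and Chung and
Kapp\'e~\cite{CK} give sufficient conditions for completeness. The work
closest to ours is that of Doumane, Kuperberg, Pous and
Pradic~\cite{DKPP} on Kleene algebra without tests. They answered a
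question of Cohen by proving decidability under assumptions
$1=p_1+\cdots+p_n$. They also proved undecidability when the input may
contain assumptions $p\le g$, even if each $g$ is a sum of letters. This
does not tell which individual sets of such assumptions are decidable.
For commutativity conditions $pq=qp$, which lie outside the class studied
here, the corresponding question was settled by Xu \emph{et
al.}~\cite{XZWK}.

In this paper we keep the left-hand sides of~\cite{ABM}, allow arbitrary
right-hand sides, and classify every resulting finite set $\Gamma$ over a
fixed set of tests (Theorem~\ref{thm:main}). Either partial derivatives
decide $\GS^\Gamma$-equivalence in polynomial space, or it is undecidable
once four actions not mentioned in $\Gamma$ are available. If the
right-hand sides are star-free, the completeness theorem of~\cite{ABM}
extends to all sets of the first kind, and provability is undecidable for
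all sets of the second kind. For right-hand sides that are sums of terms
$b$ and $bpc$, the classification is effective, and the space bound holds
even when $\Gamma$ and the tests belong to the input
(Theorem~\ref{thm:hoare}). One algorithm thus covers the assumptions
of~\cite{ABM}, those of~\cite{HK}, and Cohen's, in any combination. For
Cohen's assumptions we know of no earlier polynomial-space bound.

Some of the tools are borrowed. The semantics by closed languages is
from~\cite{DKPP}, and enlarging the transition relation of an automaton
to account for assumptions is a technique of~\cite{KM,PRW}. Higman's
lemma was used to obtain finite models and regular solutions
in~\cite{BvA,Kunc}. Our lower bound starts from Post's correspondence
problem, as does Cohen's argument for commutativity
conditions~\cite{Kozen96}. It passes to provability by the inseparability
method of Kuznetsov~\cite{Kuz} and Azevedo de Amorim, Zhang and
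Gaboardi~\cite{AZG}.

\section{Preliminaries}
\subsection{KAT Expressions and Guarded Strings}
Let $\Sigma$ be a finite set of actions and $T$ a finite set of primitive
tests. We allow $T=\emptyset$, which gives Kleene algebra. The set $\At$
of \emph{atoms} consists of the truth assignments to $T$, and
$\GS=(\At\cdot\Sigma)^*\cdot\At$ is the set of \emph{guarded strings}.
The fusion product $uv$ is defined when the last atom of $u$ is the first
atom of $v$, and it merges these two atoms. Its extension to sets is
written $X\diamond Y$. A KAT expression $e$ denotes a regular set
$\GS(e)\subseteq\GS$. We also read a guarded string $w$ as an expression,
with $\GS(w)=\{w\}$.

A \emph{step} is a guarded string $\alpha p\beta$, and a \emph{basic}
string is an atom or a step. The \emph{factors} of
$\alpha_0p_1\alpha_1\cdots p_n\alpha_n$ are the $2n+1$ basic strings
\[
 \alpha_0,\quad \alpha_0p_1\alpha_1,\quad \alpha_1,\quad\ldots,\quad
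 \alpha_{n-1}p_n\alpha_n,\quad \alpha_n .
\]
We use the following results.
\begin{itemize}
\item[(F1)] $\KAT\vdash e=f$ if and only if $\GS(e)=\GS(f)$. In a
  $*$-continuous KAT, $aea'=\sup\{awa'\mid w\in\GS(e)\}$ for all elements
  $a,a'$~\cite{KS}.
\item[(F2)] Suppose that a finite automaton accepts, from state $s_0$,
  every word of a regular expression $r$. Let $h$ interpret the letters
  in a Kleene algebra, and label each state $s$ with an element $c_s$.
  If $h(a)c_{s'}\le c_s$ for every transition $s\xrightarrow{a}s'$, and
  $1\le c_s$ for every final $s$, then $h(r)\le c_{s_0}$. This follows
  from completeness and matrix induction~\cite{Kozen94};
  see~\cite[Prop.~3.7]{PRW}.
\item[(F3)] Words over a finite alphabet are well-quasi-ordered by the
  subsequence relation~\cite{Higman}. The languages closed under taking
  subsequences are well-quasi-ordered by inclusion.
\end{itemize}
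For the second part of (F3), recall that each such language is a finite
union of products of languages $\{1,a\}$ and $\Lambda^*$, where $a$ is a
letter and $\Lambda$ a set of letters~\cite{ACBJ}. Then apply Higman's
lemma to the products, and again to the unions.

\subsection{Partial Derivatives}
Let $\f{E}_\alpha(e)=1$ if $\alpha\in\GS(e)$, and $\f{E}_\alpha(e)=0$
otherwise. The set $\Delta_{\alpha p}(e)$ of partial derivatives
satisfies
$\GS(\Delta_{\alpha p}(e))=\{w\mid\alpha pw\in\GS(e)\}$. Every expression
$f$ belongs to a set $\PD(f)$ of $O(|f|)$ expressions that is closed
under partial derivatives. These objects are defined in~\cite{ABM} by
structural recursion, and can be computed in polynomial time for given
$\alpha$ and $p$.

For a basic string $x$ we define a relation $\Delta_x$ on $\PD(f)$. The
relation $\Delta_\alpha$ is the identity, and
$\Delta_{\alpha p\beta}=\{(f_1,f_2)\mid f_2\in\Delta_{\alpha p}(f_1)\}$.
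By (F1),
\begin{equation}\label{eq:delta}
 (f_1,f_2)\in\Delta_x\quad\Longrightarrow\quad\KAT\vdash xf_2\le f_1 .
\end{equation}
Relations are composed from left to right. A relation $R$ on $\PD(f)$
\emph{accepts at} $\alpha$ if $(f,f')\in R$ for some $f'$ with
$\f{E}_\alpha(f')=1$. Thus a string with factors $x_0,\ldots,x_{2n}$ is
in $\GS(f)$ exactly when $\Delta_{x_0}\cdots\Delta_{x_{2n}}$ accepts at
its last atom.

\section{Equivalence Modulo Elementary Assumptions}
\subsection{Closed Sets}
An assumption is \emph{elementary} if it has the form $b\le g$ or
$bpc\le g$, where $b,c$ are Boolean expressions, $p\in\Sigma$, and $g$ is
a KAT expression. Throughout, $\Gamma$ is a finite set of elementary
assumptions. It is \emph{star-free} if no $g$ contains a star. The
actions occurring in $\Gamma$ form the set $\Sigma_\Gamma$, and all other
actions are \emph{fresh}. A \emph{model} is a KAT with an interpretation
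of $\Sigma$ and $T$ that satisfies $\Gamma$.

For each $s\le g$ in $\Gamma$ and each $x\in\GS(s)$, with first atom
$\alpha$ and last atom $\beta$, we call $(x,\GS(\alpha g\beta))$ a
\emph{rule}. Note that $x$ is basic. A set $L\subseteq\GS$ is
\emph{closed} if, for every rule $(x,G)$ and all $u,v$ such that $uxv$ is
defined,
\[
 uGv\subseteq L\quad\Longrightarrow\quad uxv\in L .
\]
Let $\cl(X)$ be the least closed superset of $X$. We abbreviate
$\cl(\GS(e))$ to $\cl(e)$, write $v\preceq w$ for $v\in\cl(w)$, and put
\[
 \GS^\Gamma(e)=\cl(e)\setminus\cl(\emptyset).
\]
For the assumptions of~\cite{ABM} one has $\cl(X)=X\cup\cl(\emptyset)$,
and $\cl(\emptyset)$ consists of the strings that violate $\Gamma$. So
this extends their semantics.

A rule never changes the sequence of fresh actions in a string. Hence
whether a string over $\Sigma_\Gamma$ lies in $\cl(X)$ depends only on
the members of $X$ over $\Sigma_\Gamma$, and not on $\Sigma$. Rules also
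preserve first and last atoms. So, for closed $L$ and any $v$, the
strings $w$ for which $wv$ is undefined or in $L$ form a closed set, and
similarly for $vw$. It follows that
\begin{equation}\label{eq:nucleus}
 \cl(X)\diamond\cl(Y)\subseteq\cl(X\diamond Y).
\end{equation}
The closed sets, with sums $\cl(\bigcup_iX_i)$ and products
$\cl(X\diamond Y)$, are therefore a quotient of $\mathcal{P}(\GS)$ that
preserves arbitrary sums. They form a $*$-continuous model
$\mathcal{C}$, in which $e$ has the value $\cl(e)$.

Call a model $\K$ \emph{adequate} if $\{w\in\GS\mid wa\le a'\}$ is closed
for all $a,a'\in\K$.

\begin{lemma}\label{lem:adequate}
Every $*$-continuous model is adequate, and
$\GS^\Gamma(e)=\GS^\Gamma(f)$ if and only if $e=f$ in all
$*$-continuous models. If $\Gamma$ is star-free, then every model is
adequate, and $w\in\cl(f)$ if and only if $\KAT,\Gamma\vdash w\le f$.
\end{lemma}
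\begin{proof}
Let $(x,G)$ be a rule, with $G=\GS(\alpha g\beta)$, and suppose that
$uwva\le a'$ for all $w\in G$. If the model is $*$-continuous or $G$ is
finite, (F1) gives $u\alpha g\beta va\le a'$. Hence $uxva\le a'$, which
proves adequacy. In an adequate model every $w\in\cl(f)$ satisfies
$w\le f$. With (F1) this gives both ``only if'' statements. The converses
follow by evaluating in $\mathcal{C}$.
\end{proof}

\subsection{The Dichotomy}
We call $\Gamma$ \emph{tame} if, for every guarded string $w$ and all
expressions $e_1,e_2$ over $\Sigma_\Gamma$ and $T$,
\begin{equation}\label{eq:tame}
 w\in\cl(e_1+e_2)\quad\Longrightarrow\quad
 w\in\cl\bigl(\GS(e_1)\cup(\cl(w)\cap\cl(e_2))\bigr).
\end{equation}
Otherwise $\Gamma$ is \emph{wild}. In the lattice $\mathcal{C}$,
condition~\eqref{eq:tame} is an instance of distributivity:
$w\le e_1\vee e_2$ implies $w\le e_1\vee(w\wedge e_2)$.

\begin{theorem}\label{thm:main}
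Fix $T$ and a finite set $\Gamma$ of elementary assumptions.
\begin{enumerate}
\item If $\Gamma$ is tame, then $\GS^\Gamma(e)=\GS^\Gamma(f)$ can be
  decided in polynomial space, for expressions $e,f$ over $T$ and any
  actions. If $\Gamma$ is also star-free, then
  \[
   \KAT,\Gamma\vdash e=f\qquad\text{iff}\qquad
   \GS^\Gamma(e)=\GS^\Gamma(f).
  \]
\item If $\Gamma$ is wild and $\Sigma$ has at least four fresh actions,
  then deciding $\GS^\Gamma(e)=\GS^\Gamma(f)$ is $\Pi^0_1$-hard, and the
  displayed equivalence fails for some $e,f$. If $\Gamma$ is also
  star-free, then deciding $\KAT,\Gamma\vdash e=f$ is
  $\Sigma^0_1$-complete.
\end{enumerate}
\end{theorem}

The two parts are proved in Sections~\ref{sec:tame} and~\ref{sec:wild}.
The problem in the first part is PSPACE-complete already for
$\Gamma=\emptyset$; see~\cite{CKS}.

\subsection{Some Small Examples}
If the union of two closed sets is always closed, then $\Gamma$ is tame.
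This happens when $|G|\le1$ in every rule, as in~\cite{ABM}. It also
happens for $T=\emptyset$ and $\Gamma=\{1\le q,\ p\le q^*\}$, because a
closed set that contains $uq^nv$ for infinitely many $n$ contains it for
all $n$. The set $\{1=p+q\}$ lacks this property, but it is tame by
Proposition~\ref{prop:class} below.

Each of the following assumptions, taken alone, is wild.
\[
\begin{array}{l|ccc}
 \text{assumption} & w & e_1 & e_2\\ \hline
 1\le p+q & \alpha & p & q\\
 p\le q+q' & \alpha p\alpha & q & q'\\
 p\le qq',\ \text{provided there is a test } t\in T
   & \alpha p\alpha & qtq' & q\overline{t}q'
\end{array}
\]
In each row $w\in\cl(e_1+e_2)$. The sets $\{w\}$, $\GS(e_1)$ and
$\GS(e_2)$ are pairwise disjoint, and they are closed because none of
them includes a set $uGv$. So~\eqref{eq:tame} fails. The last assumption
is tame when $T=\emptyset$. Thus a single test, even one that is absent
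from the assumptions, can destroy decidability.

\section{Deciding Equivalence Modulo Tame Assumptions}\label{sec:tame}
\subsection{Partial Derivatives Modulo the Assumptions}
An assumption such as $1=p+q$ calls for a case distinction. We therefore
give each basic string a set of derivative relations, one for each case.

Fix an expression $f$. Let $\D$ assign to each basic string $x$ a
possibly empty set $\D_x$ of relations on $\PD(f)$. For a string $w$ with
factors $x_0,\ldots,x_{2n}$, put
\[
 \D[w]=\{R_0\cdots R_{2n}\mid R_i\in\D_{x_i}\}.
\]
We call $\D$ a \emph{derivative system} for $f$ if
\begin{itemize}
\item[(D1)] $\Delta_x\subseteq R$ for every $x$ and every $R\in\D_x$;
\item[(D2)] for every rule $(x,G)$ and every $R\in\D_x$, there are
  $w\in G$ and $R'\in\D[w]$ with $R'\subseteq R$.
\end{itemize}
Its \emph{width} is $\max_x|\D_x|$. Let $\Acc(\D)$ be the set of strings
$w$ such that every relation in $\D[w]$ accepts at the last atom of $w$.

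\begin{proposition}\label{prop:sound}
For every derivative system $\D$ for $f$, one has
$\cl(f)\subseteq\Acc(\D)$.
\end{proposition}
\begin{proof}
By (D1), $\GS(f)\subseteq\Acc(\D)$. To see that $\Acc(\D)$ is closed, let
$(x,G)$ be a rule with $uGv\subseteq\Acc(\D)$. Write a member of
$\D[uxv]$ as $QRQ'$, where $R\in\D_x$ is the relation chosen for the
displayed factor $x$. Take $w$ and $R'$ as in (D2).

If $x$ is an atom, then $QR'Q'\in\D[uwv]$. If $x$ is a step, remove from
$Q$ and $Q'$ the relations chosen for the two atoms of $x$. This leaves
products $Q_1,Q_1'$ with $Q_1R'Q_1'\in\D[uwv]$, and the removed relations
are reflexive by (D1). In both cases $QRQ'$ includes a member of
$\D[uwv]$, so it accepts at the last atom.
\end{proof}

A system $\D$ is \emph{justified} in a model $\K$ if there are elements
$a_{x,R}\in\K$, for $x$ basic and $R\in\D_x$, such that
\begin{equation}\label{eq:just}
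 x\le\sum_{R\in\D_x}a_{x,R}
 \qquad\text{and}\qquad
 a_{x,R}\,f_2\le f_1\ \text{ for all }(f_1,f_2)\in R .
\end{equation}

\begin{proposition}\label{prop:just}
If a derivative system $\D$ for $f$ is justified in $\K$ and
$\GS(e)\subseteq\Acc(\D)$, then $e\le f$ in $\K$.
\end{proposition}
\begin{proof}
Replacing $a_{\alpha,R}$ by $a_{\alpha,R}\alpha$
preserves~\eqref{eq:just}, so assume that these are equal. The lists of
factors of the strings in $\GS(e)$ form a regular language over the
alphabet of basic strings. A regular expression for it, read in KAT,
equals $e$ by (F1). In that expression replace each letter $x$ by the sum
of the new letters $(x,R)$ with $R\in\D_x$, and call the result $r$. With
$h(x,R)=a_{x,R}$, monotonicity gives $e\le h(r)$.

Consider the automaton whose states are the members of $\PD(f)$ and one
new state, which is the only final one. The letter $(x,R)$ leads from
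$f_1$ to $f_2$ whenever $(f_1,f_2)\in R$. If moreover $x$ is an atom and
$\f{E}_x(f_2)=1$, it also leads from $f_1$ to the final state. In that
case $a_{x,R}=a_{x,R}x\le a_{x,R}f_2\le f_1$. Since
$\GS(e)\subseteq\Acc(\D)$, every word of $r$ is accepted from $f$. Label
each member of $\PD(f)$ with itself and the final state with $1$. Then
(F2) gives $h(r)\le f$.
\end{proof}

\subsection{A Decision Procedure}\label{sec:proc}
It suffices to test inclusions $\GS(e)\subseteq\cl(f)$. The following
nondeterministic procedure tries to refute such an inclusion. It uses a
constant $k$, which will depend only on $\Gamma$ and $T$.
\begin{enumerate}
\item Guess at most $k$ relations on $\PD(f)$ for each basic string, and
  check (D1).
\item For each rule $(x,G)$ and each $R\in\D_x$, guess $w$ and $R'$ as
  in (D2).
\item Guess $w\in\GS(e)$ and a member of $\D[w]$ that does not accept at
  the last atom of $w$.
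\end{enumerate}
As $T$ is fixed, there are $O(|\Sigma|)$ basic strings, so $\D$ has
polynomial size. In steps 2 and 3 the string $w$ is guessed one factor at
a time. We store only its current atom, the product of the relations
chosen so far, and one partial derivative of the expression that must
contain $w$. The procedure thus runs in polynomial space. By Savitch's
theorem, whether it can succeed is decidable in deterministic polynomial
space.

\subsection{Correctness}
By Proposition~\ref{prop:sound}, a successful run does refute the
inclusion. For the converse we show that, when $\Gamma$ is tame, each
basic string divides into finitely many cases that do not depend on $f$.
In the next three lemmas all strings and expressions are over
$\Sigma_\Gamma$.

A string is \emph{dead} if one of its factors is in $\cl(\emptyset)$, and
\emph{live} otherwise. A step $\alpha p\beta$ is \emph{idle} if
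$\alpha p\beta\preceq\alpha$. The \emph{weight} of a string is the number
of its steps that are not idle. By~\eqref{eq:nucleus}, dead strings lie
in $\cl(\emptyset)$, and a string of weight $0$ with first atom $\alpha$
lies in $\cl(\alpha)$.

\begin{lemma}\label{lem:weight}
Let $x$ be basic. Every live member of $\cl(x)$ has the same first and
last atoms as $x$, and has weight at most $1$.
\end{lemma}
\begin{proof}
Let $(y,G)$ be a rule with $y$ live. Then $G$ has a live member, since
otherwise $y\in\cl(\emptyset)$. If $y$ is a step that is not idle, with
first atom $\alpha$, then $G\not\subseteq\cl(\alpha)$. So $G$ has a live
member of positive weight. Thus, whenever $uyv$ is live, some string in
$uGv$ is live and has at least the same weight. Consequently the strings
that are dead, or have the two stated properties, form a closed set. This
set contains $x$.
\end{proof}

In particular, a live idle step has the form $\alpha p\alpha$. For live
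$v,w\in\cl(x)$, write $v\trianglelefteq w$ if they have equal weight and
the steps of $v$ form a subsequence of the steps of $w$. Then $v$ results
from $w$ by replacing some idle steps $\alpha p\alpha$ by $\alpha$, so
\begin{equation}\label{eq:sub}
 v\trianglelefteq w\quad\Longrightarrow\quad w\preceq v .
\end{equation}

\begin{lemma}\label{lem:finite}
Let $x$ be basic and $U\subseteq\cl(x)$. There is a finite
$U_0\subseteq U$ such that each live $w\in U$ satisfies
$v\trianglelefteq w$ for some $v\in U_0$. Hence $\cl(U)=\cl(U_0)$, and
every ascending sequence of closed subsets of $\cl(x)$ is eventually
constant.
\end{lemma}
\begin{proof}
Apply (F3) separately to the live members of weight $0$ and of weight
$1$, and use~\eqref{eq:sub}. For the last statement let $U$ be the union
of the sequence.
\end{proof}

For basic $x$, let $\Xi_x$ consist of the sets $\cl(x)\setminus L$, where
$L$ is maximal among the closed proper subsets of $\cl(x)$. These are the
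cases of $x$. Each of them contains $x$ and consists of live strings.

\begin{lemma}\label{lem:cases}
Let $\Gamma$ be tame and let $x$ be basic.
\begin{itemize}
\item[(a)] The set $\Xi_x$ is finite.
\item[(b)] If $w_\xi\in\xi$ for each $\xi\in\Xi_x$, then
  $x\in\cl(\{w_\xi\mid\xi\in\Xi_x\})$.
\item[(c)] If $\xi\in\Xi_x$ and $w,w'\in\xi$, then some $v\in\xi$
  satisfies $v\preceq w$ and $v\preceq w'$.
\item[(d)] If $\xi\in\Xi_x$ meets $\cl(e_1+\cdots+e_m)$, then it meets
  $\cl(e_i)$ for some $i$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $i=0,1$, take the step sequences of the members of $\xi$ of
weight $i$, and let $S_i(\xi)$ be the set of all their subsequences. If
$\Xi_x$ were infinite, (F3) would give distinct $\xi,\eta$ with
$S_i(\xi)\subseteq S_i(\eta)$ for both $i$. For each $v\in\xi$ there is
then $w\in\eta$ with $v\trianglelefteq w$, and so $w\preceq v$. Since
$\cl(x)\setminus\eta$ is closed, $v\in\eta$. Thus $\xi\subsetneq\eta$,
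contrary to maximality.

(b) Otherwise $\cl(\{w_\xi\mid\xi\in\Xi_x\})$ is a closed proper subset
of $\cl(x)$. By Lemma~\ref{lem:finite} it lies in a maximal one, $L$. For
$\xi=\cl(x)\setminus L$ we obtain $w_\xi\in L$, a contradiction.

For the other two parts let $\xi=\cl(x)\setminus L$. By
Lemma~\ref{lem:finite}, $L=\cl(\ell)$ for a finite sum $\ell$ of guarded
strings.

(c) By maximality, $\cl(\ell+w')=\cl(x)$, and this set contains $w$.
By~\eqref{eq:tame}, $w$ lies in the closure of
$L\cup(\cl(w)\cap\cl(w'))$. As $w\notin L$, some member of
$\cl(w)\cap\cl(w')$ is outside $L$, and therefore in $\xi$.

(d) The case $m=0$ cannot occur, since $\cl(\emptyset)\subseteq L$. By
induction it is enough to treat $m=2$. Let $w\in\xi\cap\cl(e_1+e_2)$, and
suppose that $\xi$ misses both $\cl(e_1)$ and $\cl(e_2)$. Then
$\cl(w)\cap\cl(e_i)\subseteq L$ for $i=1,2$. One application
of~\eqref{eq:tame} gives $w\in\cl(\ell+e_1)$. A second gives $w\in L$, a
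contradiction.
\end{proof}

\begin{proposition}\label{prop:exists}
Let $\Gamma$ be tame. There is a number $k$, depending only on $\Gamma$
and $T$, such that for every $\Sigma\supseteq\Sigma_\Gamma$, every
expression $f$ and every adequate model $\K$, some derivative system for
$f$ of width at most $k$ is justified in $\K$.
\end{proposition}
\begin{proof}
For a step $x$ with a fresh action, put $\Xi_x=\{\{x\}\}$. By
Lemma~\ref{lem:cases}(a), the sizes of the sets $\Xi_x$ have a bound $k$
that is independent of $\Sigma$. For a guarded string $w$ define
\[
 \rho(w)=\{(f_1,f_2)\in\PD(f)^2\mid wf_2\le f_1\text{ in }\K\}.
\]
Then $\rho(v)\rho(w)\subseteq\rho(vw)$ whenever $vw$ is defined. By
adequacy, for every relation $R$,
\begin{equation}\label{eq:rho}
 \{w\mid R\subseteq\rho(w)\}\ \text{ is closed.}
\end{equation}
In particular, $v\preceq w$ implies $\rho(w)\subseteq\rho(v)$. Since
$\rho$ takes finitely many values, Lemma~\ref{lem:cases}(c) yields
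$w_\xi\in\xi$ such that $\rho(w)\subseteq\rho(w_\xi)$ for all $w\in\xi$.
Put
\[
 \D_x=\{\rho(w_\xi)\mid\xi\in\Xi_x\}.
\]
Condition (D1) follows from $x\in\xi$ and~\eqref{eq:delta}. Let $a_{x,R}$
be the sum of the strings $w_\xi$ with $\xi\in\Xi_x$ and $\rho(w_\xi)=R$.
Then~\eqref{eq:just} holds by Lemma~\ref{lem:cases}(b) and adequacy.

It remains to prove (D2). Fix a rule $(x,G)$ and $\xi\in\Xi_x$. A
\emph{decoration} of a string with factors $x_0,\ldots,x_{2n}$ is a word
$d=(x_0,\xi_0)\cdots(x_{2n},\xi_{2n})$ with $\xi_i\in\Xi_{x_i}$. Put
\[
 w_d=w_{\xi_0}\cdots w_{\xi_{2n}},\qquad
 R_d=\rho(w_{\xi_0})\cdots\rho(w_{\xi_{2n}})\subseteq\rho(w_d).
\]
The fusion product $w_d$ is defined by Lemma~\ref{lem:weight}.

For each relation $R'$, the decorations $d$ of members of $G$ with
$R_d=R'$ form a regular language. Indeed, $G$ is regular and $R_d$ is
computed in a finite monoid. Substituting $w_\eta$ for each letter
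$(y,\eta)$ in a regular expression for this language gives a KAT
expression $g_{R'}$ over $\Sigma_\Gamma$. It denotes the set of the
corresponding strings $w_d$.

By Lemma~\ref{lem:cases}(b) and~\eqref{eq:nucleus}, we have
$G\subseteq\cl(\sum_{R'}g_{R'})$, so this closed set contains $x$. By
Lemma~\ref{lem:cases}(d), there are $R'$ and a string
$v\in\xi\cap\cl(g_{R'})$. As $\xi$ misses $\cl(\emptyset)$, the set
$\GS(g_{R'})$ is not empty. Hence $R'\in\D[w]$ for some $w\in G$.
Finally, \eqref{eq:rho} gives $R'\subseteq\rho(v)\subseteq\rho(w_\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Run the procedure of Section~\ref{sec:proc} with the number $k$ of
Proposition~\ref{prop:exists}. Suppose that $\GS(e)\not\subseteq\cl(f)$,
and take a system $\D$ of width at most $k$ justified in $\mathcal{C}$.
Proposition~\ref{prop:just} gives $\GS(e)\not\subseteq\Acc(\D)$, so some
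run succeeds. The procedure is therefore correct.

Now let $\Gamma$ be star-free. The model of expressions modulo provable
equality is adequate, so some system $\D$ for $f$ is justified in it. If
$\GS(e)\subseteq\cl(f)$, then Propositions~\ref{prop:sound}
and~\ref{prop:just} give $\KAT,\Gamma\vdash e\le f$. The converse follows
by evaluating in $\mathcal{C}$.
\end{proof}

\section{Undecidability Modulo Wild Assumptions}\label{sec:wild}
We show that any failure of~\eqref{eq:tame} allows an inequality to
compare two sequences of bits, position by position.

\subsection{Encoding Computations}
Identify four fresh actions with the members of
$\Theta=\{0,1\}\times\{1,2\}$. For $\omega\in\Theta^*$, \emph{track} $i$
is the sequence of bits carried by the letters with second component $i$.
Call $\omega$ \emph{coherent} if one track is a prefix of the other.

We consider deterministic Turing machines that start on a blank tape,
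never move left of the first square, and either accept, reject or run
forever. The accepting and the rejecting machines are effectively
inseparable. Hence every recursively enumerable set that contains all
rejecting machines and no accepting machine is $\Sigma^0_1$-complete;
see~\cite{Kuz,AZG}. The next lemma is the usual reduction to Post's
problem.

\begin{lemma}\label{lem:post}
From a machine $M$ one can compute a regular set $P\subseteq\Theta^*$
that contains a coherent word if and only if $M$ accepts. If $M$ rejects,
then $P\subseteq P_0\Theta^*$ for a finite set $P_0$ of incoherent words.
\end{lemma}
\begin{proof}
Write the configurations $c_0,c_1,\ldots$ of $M$ with the state in front
of the scanned symbol, appending one blank $\Box$ at every step. We use
the following pairs of words, called tiles:
\begin{itemize}
\item a start tile $(1,c_0\#)$, and copy tiles $(a,a)$ for the tape
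  symbols $a$;
\item transition tiles $(qa,a'q')$ for right moves and $(bqa,q'ba')$ for
  left moves;
\item an end tile $(\#,\Box\#)$ and a final tile $(q_{\rm acc},1)$.
\end{itemize}
Consider the tile sequences of the form
\[
 \text{start}\;
 (\text{copy}^*\;\text{transition}\;\text{copy}^*\;\text{end})^*\;
 \text{copy}^*\;\text{final}.
\]
To obtain $P$, code all symbols by bit strings of one fixed length, and
write the two components of each tile on tracks 1 and 2.

Take a non-empty prefix of such a sequence, with $m$ end tiles. Its first
components spell $d_0\#\cdots d_{m-1}\#d$, where $d$ contains no $\#$.
Its second components begin with $c_0\#d_0'\#\cdots d_{m-1}'\#$, where
$d_j'$ is the successor of $d_j$. If the prefix is coherent, induction
gives $d_j=c_j$ and $d_j'=c_{j+1}$, and $d$ is a prefix of $c_m$. So a
complete coherent sequence exists only if $M$ accepts. Conversely, an
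accepting run supplies one.

If $M$ rejects, coherent prefixes have at most $N$ tiles for some $N$,
since only the start tile has an empty first component. Let $P_0$ consist
of the codes of the complete sequences, each cut after $N+1$ tiles if it
is longer.
\end{proof}

Let $w,e_1,e_2$ violate~\eqref{eq:tame}. Within the set $\GS_0$ of
guarded strings over $\Sigma_\Gamma$, define the closed sets
\[
 A=\cl(w),\qquad C=\cl(e_2),\qquad O=A\cap C,\qquad
 B=\cl(\GS(e_1)\cup O).
\]
Then $w\in\cl(e_1+e_2)$ and $w\notin B$. Since $O\subseteq B$, also
$w\notin C$.

Let $\omega=\theta_1\cdots\theta_n\in\Theta^*$. Write
$K(i,k)\subseteq\{1,\ldots,n\}$ for the set of the first $i$ positions on
track 1 and the first $k$ positions on track 2, when these exist. A
\emph{move} of $\omega$ is a pair $(K(i,k),j)$ such that either
\begin{itemize}
\item $i\equiv k\pmod 5$ and $j$ is the $(i+1)$th position on track 1, or
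\item $i\equiv k+1\pmod 5$ and $j$ is the $(k+1)$th position on track 2.
\end{itemize}
Its \emph{offset} is the multiple $\delta$ of $5$ with
$i-k\in\{\delta,\delta+1\}$. The moves of a given offset advance
alternately on the two tracks. They form a sequence
$(K_0,j_0),(K_1,j_1),\ldots$ with $K_{s+1}=K_s\cup\{j_s\}$.

We now attach a mark $\f{a}$, $\f{b}$ or $\f{c}$ to each letter. The word
$\omega[K]$ has the mark $\f{c}$ on the positions in $K$ and $\f{a}$
elsewhere. The word $\omega[K,j]$ differs from it by having $\f{b}$ at
$j$. Let $F$ consist, for all $\omega\in\Theta^*$, of
\begin{itemize}
\item the words $\omega[K,j]$, where $(K,j)$ is a move of $\omega$;
\item the words $\omega[K(i,k)]$, where $i,k\ge1$, $i\equiv k\pmod5$, and
  the $i$th bit of track 1 differs from the $k$th bit of track 2.
\end{itemize}
The language $F$ is regular. An automaton checks the order of the marks
on each track, counts the marks $\f{c}$ modulo $5$, and remembers the
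last bit marked $\f{c}$ on each track. Also, $F$ is closed under
appending letters marked $\f{a}$.

Let $h$ replace a letter $\theta$ marked $\f{a}$, $\f{b}$ or $\f{c}$ by
$w\theta$, $e_1\theta$ or $e_2\theta$, respectively. We apply $h$ to a
regular language through any regular expression for it. By (F1), an
inclusion of languages gives a provable inequality. With $P$ as in
Lemma~\ref{lem:post}, define
\[
 e_M=h(\{\omega[\emptyset]\mid\omega\in P\})\,w,\qquad f=h(F)\,w .
\]

\subsection{Correctness of the Encoding}
\begin{proposition}\label{prop:valid}
If $M$ does not accept, then $\GS(e_M)\subseteq\cl(f)$. If $M$ rejects
and $\Gamma$ is star-free, then $\KAT,\Gamma\vdash e_M\le f$.
\end{proposition}
\begin{proof}
Work in any model where $w\le e_1+e_2$. Each move $(K,j)$ of $\omega$
gives
\[
 h(\omega[K])\le h(\omega[K,j])+h(\omega[K\cup\{j\}])
 \le h(F)+h(\omega[K\cup\{j\}]).
\]
If the tracks of $\omega$ differ in their $i$th bits, then
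$\omega[K(i,i)]\in F$. The moves of offset $0$ lead from $\emptyset$ to
$K(i,i)$. Hence $h(\omega[\emptyset])\le h(F)$ for every incoherent
$\omega$.

For the first claim, apply this in $\mathcal{C}$ to every $\omega\in P$.
For the second, $w\le e_1+e_2$ is provable by Lemma~\ref{lem:adequate}.
Apply the inequality to the finitely many $\omega\in P_0$, and use the
closure of $F$ under appending letters marked $\f{a}$.
\end{proof}

\begin{proposition}\label{prop:invalid}
If $M$ accepts, then $\GS(e_M)\not\subseteq\cl(f)$.
\end{proposition}
\begin{proof}
Fix a coherent $\omega=\theta_1\cdots\theta_n\in P$. A guarded string
whose sequence of fresh actions is $\omega$ has a unique form
$v_1\theta_1v_2\cdots\theta_nv_{n+1}$ with $v_l\in\GS_0$. We identify it
with the tuple $(v_1,\ldots,v_{n+1})$. The tuple \emph{fits} a move
$(K,j)$ if $v_l\in C$ for $l\in K$, and $v_l\in A$ for
$l\notin K\cup\{j\}$. Nothing is required of $v_j$. Let $S$ be the set of
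tuples that
\begin{itemize}
\item[(i)] have a coordinate in $O$, or
\item[(ii)] fit a move of non-zero offset, or
\item[(iii)] fit a move of offset $0$ and have a coordinate in $B$.
\end{itemize}
Let $L$ be $S$ together with all strings whose sequence of fresh actions
is not $\omega$.

First, $\GS(f)\subseteq L$. A tuple arising from $\omega[K,j]\in F$ fits
$(K,j)$ and has $v_j\in B$. A tuple arising from $\omega[K(i,k)]\in F$
fits the move that starts at $K(i,k-1)$. The offset of this move is
$i-k$, which is not zero because $\omega$ is coherent.

Next, $(w,\ldots,w)$ belongs to $\GS(e_M)$ but not to $L$. It has no
coordinate in $B$. Since $w\notin C$, it can only fit a move with
$K=\emptyset$, and such a move has offset $0$.

It remains to prove that $L$ is closed. A rule acts within one
coordinate. So fix $m$ and all $v_l$ with $l\ne m$. We must show that the
set $V$ of those $v_m$ that put the tuple in $S$ is closed. If a fixed
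coordinate is in $O$, then $V=\GS_0$. Assume that none is, and call a
move \emph{compatible} if the fixed coordinates meet its requirements.

Let $(K,j)$ and $(K',j')$ be compatible, and let $l\notin\{m,j,j'\}$.
Since $v_l\notin A\cap C$, each of the conditions $l\in K$ and $l\in K'$
is equivalent to $v_l\in C$. So $K$ and $K'$ differ in at most three
positions. Their offsets then differ by at most $4$, and hence are equal.

Let $X$ be the set of $v_m$ for which the tuple fits some move. If no
move is compatible, then $V=O$. Otherwise all compatible moves have the
same offset. We then have $V=O\cup X$ if this offset is not zero or a
fixed coordinate is in $B$, and $V=O\cup(X\cap B)$ in the remaining case.
We claim that $X$ is one of $\GS_0$, $A$ and $C$. As these sets and $B$
are closed and include $O$, the claim shows that $V$ is closed.

If a compatible move has $j=m$, then $X=\GS_0$. Suppose that none has.
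Each compatible move then requires either $v_m\in A$ or $v_m\in C$, and
we show that the two kinds cannot both occur. Let $(K_s,j_s)$ and
$(K_t,j_t)$ be compatible, with $m\notin K_s\cup\{j_s\}$ and $m\in K_t$.
Then $m=j_r$ for some $r$ with $s<r<t$. For $l\in K_r$ we have
$l\in K_t$, so $v_l\in C$. For $l\notin K_r\cup\{m\}$ we have
$l\notin K_s\cup\{j_s\}$, so $v_l\in A$. Thus $(K_r,m)$ is compatible, a
contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
By Propositions~\ref{prop:valid} and~\ref{prop:invalid},
$\GS^\Gamma(e_M+f)=\GS^\Gamma(f)$ exactly when $M$ does not accept. This
proves $\Pi^0_1$-hardness. Provability is recursively enumerable, so it
cannot coincide with this equivalence. If $\Gamma$ is star-free, the
recursively enumerable set $\{M\mid\KAT,\Gamma\vdash e_M\le f\}$ contains
every rejecting machine and no accepting one. It is therefore
$\Sigma^0_1$-complete.
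\end{proof}

\section{Deciding Hoare Logic with One-Step Assumptions}
A Hoare triple $\{b\}\,e\,\{c\}$ is expressed by
$be\overline{c}=0$~\cite{Kozen00}, and finitely many triples combine into
one equation $r=0$. Let $u=(\sum_{p\in\Sigma}p)^*$. Hardin
\cite[Thm.~3.2]{Hardin} proved that, for any finite $\Gamma$,
\begin{equation}\label{eq:hardin}
 \KAT,\Gamma,r=0\vdash e=f\qquad\text{iff}\qquad
 \KAT,\Gamma\vdash e+uru=f+uru,
\end{equation}
and likewise for validity in $*$-continuous models. So the first part of
Theorem~\ref{thm:main} extends to inputs with arbitrary Hoare
assumptions.

In that theorem $\Gamma$ and $T$ are fixed. We now make them part of the
input for a class that contains the assumptions of~\cite{ABM}. A
\emph{one-step expression} is a finite sum of terms $b$ and $bpc$. We
call $\Gamma$ \emph{one-step} if its right-hand sides are one-step
expressions. Any equation or inequality between one-step expressions is
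read as a set of such assumptions, by splitting the sums on the left.

\subsection{Explicit Derivatives}
Let $\Gamma$ be one-step, so that every rule $(x,G)$ has only basic
strings in $G$. A set $J$ of basic strings with a common first atom and a
common last atom is \emph{admissible} if $G\cap J\ne\emptyset$ for every
rule $(x,G)$ with $x\in J$. Put $\Delta_J=\bigcup_{y\in J}\Delta_y$. For
an atom $\alpha$ and a step $x=\alpha p\beta$, define
\begin{align*}
 \D^\Gamma_\alpha&=\{\Delta_J^*\mid J\text{ admissible},\ \alpha\in J\},\\
 \D^\Gamma_x&=\{R\,\Delta_J\,R'\mid J\text{ admissible},\ x\in J,\
   R\in\D^\Gamma_\alpha,\ R'\in\D^\Gamma_\beta\}.
\end{align*}

\begin{lemma}\label{lem:explicit}
If $\Gamma$ is one-step, then $\D^\Gamma$ is a derivative system for $f$.
\end{lemma}
\begin{proof}
Condition (D1) is immediate. For (D2), first take a rule $(\alpha,G)$ and
$R=\Delta_J^*\in\D^\Gamma_\alpha$, and choose $y\in G\cap J$. If
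$y=\alpha$, then $R\in\D^\Gamma[y]$. If $y$ is a step, then
$R=R(R\Delta_JR)R\in\D^\Gamma[y]$, since $\Delta_J$ is reflexive.

Now take a rule $(x,G)$ with $x$ a step, and
$Q=R\Delta_JR'\in\D^\Gamma_x$. Again choose $y\in G\cap J$. If $y$ is a
step, then $Q=RQR'\in\D^\Gamma[y]$. If $y$ is an atom, then $\Delta_J$ is
reflexive, and $Q\supseteq R\in\D^\Gamma[y]$.
\end{proof}

We say that $\Gamma$ \emph{splits} if, working over $\Sigma_\Gamma$,
every basic $x$ satisfies
\begin{equation}\label{eq:split}
 x\in\cl\Bigl(\ \bigcup_{J\text{ admissible},\ x\in J}\ \
 \bigcap_{y\in J}\cl(y)\Bigr).
\end{equation}

\begin{proposition}\label{prop:split}
A one-step set $\Gamma$ is tame if and only if it splits. In that case,
for all expressions $e$ and $f$, the system $\D^\Gamma$ for $f$ satisfies
\[
 \KAT,\Gamma\vdash e\le f\qquad\text{iff}\qquad
 \GS(e)\subseteq\Acc(\D^\Gamma).
\]
\end{proposition}
\begin{proof}
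Let $\Gamma$ be tame and $\xi\in\Xi_x$. Let $J_\xi$ consist of the basic
strings $y$, with the same first and last atoms as $x$, such that
$\cl(y)$ meets $\xi$. This set contains $x$, and it is admissible by
Lemma~\ref{lem:cases}(d). By Lemma~\ref{lem:cases}(c), some
$w_\xi\in\xi$ lies in $\cl(y)$ for all $y\in J_\xi$. Now
Lemma~\ref{lem:cases}(b) gives~\eqref{eq:split}.

Suppose next that $\Gamma$ splits. The union in~\eqref{eq:split} is a
subset of $\cl(x)$, so by Lemma~\ref{lem:finite} finitely many of its
members suffice. Group them according to $J$. By
Lemma~\ref{lem:adequate} we obtain expressions $a_{x,J}$ such that,
provably,
\[
 x\le\sum_{J\ni x}a_{x,J}\qquad\text{and}\qquad
 a_{x,J}\le y\ \text{ for all }y\in J .
\]
For a step $x$ with a fresh action take $a_{x,\{x\}}=x$, and let all
remaining $a_{x,J}$ be $0$. By~\eqref{eq:delta}, $a_{x,J}f_2\le f_1$ for
$(f_1,f_2)\in\Delta_J$.

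Let $n=|\PD(f)|$. If $\alpha\in J$, then $\Delta_J^*=\Delta_J^n$, so
$a_{\alpha,J}^nf_2\le f_1$ for $(f_1,f_2)\in\Delta_J^*$. For large $N$,
\[
 \alpha=\alpha^N\le\Bigl(\sum_{J\ni\alpha}a_{\alpha,J}\Bigr)^N
 \le\sum_{J\ni\alpha}a_{\alpha,J}^n ,
\]
because each product in the expansion repeats some term $n$ times, and
all terms are below $1$. A step $x=\alpha x\beta$ is thus below the sum
of the products $a_{\alpha,I}^n\,a_{x,J}\,a_{\beta,I'}^n$. Each of these
satisfies the second condition of~\eqref{eq:just} for the relation
$\Delta_I^*\Delta_J\Delta_{I'}^*$. Adding the terms that belong to the
same relation, we see that $\D^\Gamma$ is justified in every model.

By Propositions~\ref{prop:sound} and~\ref{prop:just}, each of the
following statements now implies the next, and the last implies the
first:
\[
 \KAT,\Gamma\vdash e\le f,\qquad \GS(e)\subseteq\cl(f),\qquad
 \GS(e)\subseteq\Acc(\D^\Gamma).
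\]
The last is decidable over any alphabet, by step 3 of
Section~\ref{sec:proc}. Hence $\Gamma$ is tame, by the second part of
Theorem~\ref{thm:main}.
\end{proof}

\begin{proposition}\label{prop:class}
Every finite set of assumptions of the forms $s\le b$, $s\le bqc$ and
$s=b$ is tame, where $s$ is a one-step expression, $b,c$ are Boolean
expressions, and $q\in\Sigma$.
\end{proposition}
\begin{proof}
Every rule $(y,G)$ has $|G|\le1$ or is a \emph{covering} rule, meaning
that $y$ is an atom and $G\subseteq\cl(y)$. We verify~\eqref{eq:split}
for a basic $x\notin\cl(\emptyset)$ from $\alpha$ to $\beta$. For
$v\notin\cl(\emptyset)$, let $J_v$ be the set of basic $y$ from $\alpha$
to $\beta$ with $v\preceq y$. It meets the admissibility condition for
all rules with $|G|\le1$.

If $x\not\preceq\alpha$, then $J_x$ contains no atom. So it is
admissible, and $x$ itself lies in the union in~\eqref{eq:split}.

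If $x\preceq\alpha$, then $\alpha=\beta$ by Lemma~\ref{lem:weight}. Let
$(\alpha,G_1),\ldots,(\alpha,G_m)$ be the covering rules for $\alpha$.
By~\eqref{eq:nucleus}, $x$ lies in the closure of
$G_1\diamond\cdots\diamond G_m\diamond\{x\}$. Each string
$v=y_1\cdots y_mx$ of this product satisfies $v\preceq x$ and
$v\preceq y_i$ for all $i$. So either $v\in\cl(\emptyset)$, or $J_v$ is
admissible and contains $x$. This proves~\eqref{eq:split}.
\end{proof}

These forms include $bp\overline{c}=0$ and $b\le c$ from~\cite{ABM},
$cp=c$ from~\cite{HK}, and Cohen's $1=p_1+\cdots+p_n$, as well as
$p\le q$ and $b\le p$.

\subsection{Testing Equivalence Modulo One-Step Assumptions}
\begin{theorem}\label{thm:hoare}
It is decidable whether a finite one-step set $\Gamma$ is tame. Moreover,
one polynomial-space algorithm decides $\KAT,\Gamma,r=0\vdash e=f$ when
given $\Sigma$, $T$, a tame one-step set $\Gamma$, and arbitrary
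expressions $r,e,f$. In particular, it does so for all sets in
Proposition~\ref{prop:class}.
\end{theorem}
\begin{proof}
For the algorithm, remove $r=0$ by~\eqref{eq:hardin} and test both
inequalities by Proposition~\ref{prop:split}. Only step 3 of
Section~\ref{sec:proc} is needed, and $\D^\Gamma$ is never stored. Each
relation is produced when needed, by guessing at most three admissible
sets. Such a set has at most $|\Sigma|+1$ members. Its admissibility is
checked by evaluating the Boolean expressions of $\Gamma$ at two atoms.
The space used is therefore polynomial in the whole input.

To decide tameness we decide~\eqref{eq:split}, working over
$\Sigma_\Gamma$. Regular sets are effectively closed under union and
intersection. So it is enough to compute an expression for $\cl(g)$
whenever $\GS(g)\subseteq\cl(x)$ with $x$ basic.

By Lemma~\ref{lem:finite}, $\cl(g)$ consists of the dead strings and of
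the strings obtained from finitely many of its members by inserting idle
steps. By Lemma~\ref{lem:adequate}, those members are provably below $g$,
idle steps are provably below $1$, and basic strings in $\cl(\emptyset)$
are provably $0$. Hence $\cl(g)=\GS(g')$ for some $g'$ with
$\KAT,\Gamma\vdash g'\le g$.

Enumerate proofs of inequalities $g'\le g$ until $\GS(g')$ includes
$\GS(g)$ and is closed. Closedness is decidable, because a finite
automaton distinguishes only finitely many contexts $(u,v)$. The search
ends, and evaluation in $\mathcal{C}$ shows that $\GS(g')=\cl(g)$.
\end{proof}

\section{Conclusion}
Under a fixed finite set of elementary assumptions, with fixed tests and
at least four fresh actions, partial derivatives decide
$\GS^\Gamma$-equivalence in polynomial space whenever any algorithm
decides it. Three questions remain. When right-hand sides contain stars,
our dichotomy concerns $*$-continuous models, and we have not classified
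provability. We decide tameness only for one-step sets, and give no
complexity bound for that test. Finally, validity in relational models
can differ from $*$-continuous validity under assumptions, and it is not
treated here.

\end{document}
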